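# Minimax Policies for Rental Caches: An Exact Solution under Volume Discounts and the Regret of Every Tariff

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online caching when storage is rented slot by slot, at a price $p(k)$ for $k$ files, and ask how the tariff $p$ determines the minimax regret. For every concave tariff, library size and horizon $T$, we solve the problem exactly. The optimal policy runs in polynomial time, always stores the most frequently requested files, and randomizes only the amount of storage it rents. Volume discounts then remove the cache size from the leading term of the regret. If the rent grows as $(k/K)^\alpha$, the minimax regret is $\Theta(\sqrt{KT})$ for $\alpha=1$, but at most $\sqrt{\pi T/8}+O(K\log T)$ for every fixed $\alpha<1$, and terms of both orders are necessary. For an arbitrary tariff, we identify one quantity that determines the minimax regret up to a factor $O(\log^2T)$ and additive terms of order $\sqrt T+K\log T$, where $K$ is the break-even size. A polynomial-time policy attains this bound. Both policies can also be given bounded regret for stochastic arrivals with a unique best configuration.**

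## I. Introduction

The regret of a dedicated cache is well understood. With room for $C$ files, a library of at least $2C$ files and $T$ adversarial requests, it is of order $\sqrt{CT}$ [2], [3]. The factor $\sqrt C$ matters, since a cache may hold millions of files.

Prakash, Karamchandani and Moharir [1] introduced a model in which the cache is rented through short-term contracts. A cache of one size is offered at one price, and a policy decides in each slot whether to rent it and what to store. They showed that the optimal dependence on $T$ is the same as for a dedicated cache. This leaves open what role the price plays in the difficulty of learning.

We take up that question for an arbitrary price list. The answer depends on the shape of the list, for the following reason. Suppose that $2m$ files look equally popular and that a policy wants to hold each with probability $1/2$. With a dedicated cache, it stores a random half of them. A tenant can instead store all of them with probability $1/2$, and none of them otherwise. The hit probabilities are the same, but under a volume discount the second option is cheaper. The saving pays for almost the entire cost of learning which files are popular.

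### A. Our Contributions

- For every concave tariff, we give a formula for the finite-horizon minimax regret and a polynomial-time policy that attains it on every request sequence. The policy randomizes only the cache size. Concave tariffs are exactly those for which a policy of this kind can have sublinear regret (Theorem 1).
- For every tariff, we give upper and lower bounds in terms of one quantity, its *flatness*. The library size does not enter the gap between the bounds (Theorem 2).
- When marginal prices strictly decrease, we show that the minimax regret equals an expected Kolmogorov–Smirnov statistic, up to an additive term logarithmic in $T$. The coefficient of $\sqrt T$ is at most $\sqrt{\pi/8}\approx0.63$, however large the caches on offer (Theorem 3).
- For an extra $\log^2T+2$ in adversarial regret, the policies obtain bounded regret for stochastic arrivals with a unique best configuration (Theorem 4).

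### B. Related Work

Regret bounds for dedicated caches are developed in [2]–[5]. The closest caching work is [1], whose model is a special case of ours. Storage leased at linear prices under a budget is studied in [6]. Rental costs have also been studied through the competitive ratio, for linear prices [7] and for concave and more general prices [8].

Our problem is a decision problem with $L$ outcomes, where $L$ is the library size, so results on proper losses apply to it. They give regret $O(\sqrt{LT})$ [9], [10]. The sharpest general result we know, by Frongillo, Luo, Mehta and Schneider [11], determines the minimax regret of each proper loss up to a factor $O(L\log T)$. That factor is too large to resolve the dependence on the cache size. For tariffs, Theorem 2 reduces it to $O(\log^2T)$ at the cost of additive terms, and Theorem 1 removes it altogether in the concave case.

We use several known ideas. Strategies with the same regret on all sequences go back to Cover [12]; see [13] for a multiclass version. There the worst-case outcomes are i.i.d. and uniform, whereas ours come from an urn that reinforces files according to their rank. Random playout is from [14], [15]. Rounding by a common threshold is the Lovász extension, used for online learning in [16]. Our Poisson smoothing is related to the Dirichlet potentials of [10], [11]. That a cheap way of hedging can reduce regret was shown for prediction with abstention in [17]. The switching rule behind Theorem 4 follows [18].

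## II. System Setup

The library is $\{1,\dots,L\}$, and the horizon $T\ge3$ is known. In slot $t$ the policy chooses a set $S_t$ of files to cache, and then one file $x_t$ is requested and observed. As in [1], changing the cache is free. Logarithms are natural.

### A. Reward and Rent Cost

The net utility in slot $t$ is $\mathbf 1\{x_t\in S_t\}-p(|S_t|)$, where the *tariff* $p$ satisfies
$$0=p(0)\le p(1)\le\dots\le p(L)=1 .$$

Every price list can be put in this form without changing the minimax regret. First let $p(k)$ be the lowest price of room for at least $k$ files. Next replace $p$ by $\min\{p,1\}$, since a size priced at 1 or more is never better than renting nothing. Finally, if $p(L)<1$, renting nothing is dominated by caching everything, and we add $1-p(L)$ to the price of every positive size. The last two steps preserve concavity.

The *marginal prices* $w_j=p(j)-p(j-1)$ form a probability distribution $w$. The tariff is *concave* if $w_1\ge\dots\ge w_L$. The *break-even size* is $K=\min\{k:p(k)=1\}$. The model of [1] has $p(k)=P$ for $1\le k\le C$, and $K=C+1$.

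### B. File Requests and Caching Policy

Adversarial requests are an arbitrary sequence fixed in advance. Stochastic requests are i.i.d. from an unknown distribution $\mu$.

Let $X(t)$ be the vector of request counts after $t$ slots, and $e_i$ the $i$-th unit vector. The *LFU list* of a count vector $X$ sorts the files by decreasing count, with ties broken by index. We write $X_{(j)}$ for the count at position $j$, and
$$H_k(X)=X_{(1)}+\dots+X_{(k)},\qquad H_0=0.$$
The vector $X\oplus j$ is obtained by adding one request for the file at position $j$. Repeated operations are applied from left to right. A *prefix policy* always caches a prefix of the current LFU list, possibly of random length.

### C. Performance Metric

The best static configuration earns $\Phi(X(T))$, where
$$\Phi(X)=\max_{0\le k\le L}\{H_k(X)-Tp(k)\}.$$
The regret of a policy $\pi$ on a sequence is $\Phi(X(T))$ minus its expected total utility. Let $\mathcal R^\pi_A(T)$ be the maximum regret over sequences. The *minimax regret* is $V_T=\inf_\pi\mathcal R_A^\pi(T)$.

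For a distribution $q$ on files, let
$$\varphi(q)=\max_S\{q(S)-p(|S|)\}\in[0,1].$$
The stochastic regret $\mathcal R_S^\pi(T)$ is $T\varphi(\mu)$ minus the expected total utility.

## III. Policies

### A. Urn LFU (U-LFU)

This policy is for concave tariffs. It simulates a future in which the file at position $j$ of the evolving LFU list is requested with probability $w_j$.

**Algorithm 1: U-LFU.** In each slot $t$, with fresh randomness:

1. Draw $r_{t+1},\dots,r_T$ i.i.d. from $w$, and draw $U$ uniformly from $(0,1)$.
2. Let $f_j=\Phi\big(X(t-1)\oplus j\oplus r_{t+1}\oplus\dots\oplus r_T\big)$.
3. Cache the files at the positions $j$ with $f_j-f_L>U$.

We will show that $f_j$ is nonincreasing in $j$. Hence U-LFU is a prefix policy, and binary search finds the prefix with $O(\log L)$ evaluations of $f$.

### B. Smoothed Playout (S-PLAY)

This policy is for arbitrary tariffs. It has parameters $A\ge2$ and $\lambda>0$. Let $N_s$ be Poisson with mean $s$, and let $s_0=400\log T$. Set $W_0=0$ and, for $1\le k<K$,
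$$W_k(X)=\min_{s\ge s_0}\Big\{\sum_{i}\mathbb E(X_i-N_s)^++ks+A\log\frac Ts\Big\}.\tag{1}$$
For $M=(M_0,\dots,M_{K-1})$, define
$$G(X,M)=\frac1\lambda\log\sum_{k=0}^{K-1}\exp\big(\lambda[W_k(X)+M_k-Tp(k)]\big).$$
Let $b(u)$ be the vector with entries $b_k(u)=\mathbf 1\{u\le p(k)\}$, $0\le k<K$.

**Algorithm 2: S-PLAY.** If $\max\{A,s_0\}>T$, never rent. Otherwise, in each slot $t$, with fresh randomness:

1. Draw $U_{t+1},\dots,U_T$ i.i.d. uniform on $(0,1]$, and set $M=\sum_{j>t}b(U_j)$.
2. Find a distribution $\nu$ on sets that minimizes
$$\max_i\Big\{G(X(t-1)+e_i,M)-\mathbb E_{S\sim\nu}\big[\mathbf 1\{i\in S\}-p(|S|)\big]\Big\}.$$
3. Draw $S_t$ from $\nu$.

Each $W_k$ is a one-dimensional convex minimization. Step 2 is a linear program in the variables $z_k=\mathbb P(|S|=k)$ and $z_{ki}=\mathbb P(|S|=k,\,i\in S)$. Its constraints are $\sum_kz_k=1$, $0\le z_{ki}\le z_k$ and $\sum_iz_{ki}=kz_k$. Systematic sampling [19] realizes any feasible solution. The policy therefore runs in polynomial time, to any prescribed numerical precision.

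### C. Guarded Policies

Following [1], R-LFU caches a set that would have earned the most on the past requests. We restrict it to sizes below $K$ and fix a tie-breaking rule. The *guarded* version of a policy $\pi$ runs R-LFU until the regret on the slots so far exceeds $\log^2T$. It then runs $\pi$ from scratch on the remaining slots.

## IV. Main Results

All proofs are in Section VI. The letter $c$ denotes a universal constant.

### A. Adversarial Requests

Define the *rank urn* $Z_T=0\oplus r_1\oplus\dots\oplus r_T$, where the $r_t$ are i.i.d. from $w$.

**Theorem 1.** *For every library size and horizon:*

*(a) If $p$ is concave, then*
$$V_T=\mathbb E\max_{k}\{H_k(Z_T)-Tp(k)\}.$$

*(b) If $p$ is concave, the regret of U-LFU equals $V_T$ on every request sequence.*

*(c) If $p$ is not concave, every prefix policy $\pi$ has linear regret:*
$$\mathcal R_A^\pi(T)\ge \frac T2\max_j(w_{j+1}-w_j).$$

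Parts (a) and (b) solve the game. The worst-case request probabilities are the marginal prices, assigned to files by their current rank. Part (c) shows that concavity is exactly the condition under which the choice of files needs no perturbation.

For general tariffs, we measure how cheaply a cache can cut through a block of equally popular files. A *tie* consists of a distribution $q_1\ge\dots\ge q_L$, a size $1\le k<K$, and an integer $1\le m\le\min\{k,L-k\}$, such that
$$q_{k-m+1}=\dots=q_{k+m}=\theta>0.$$
Its *gap* is $g=\varphi(q)-(q_1+\dots+q_k-p(k))\ge0$. The *flatness* of the tariff is
$$F_T=\sup_{\text{ties}}\ \min\Big\{m\sqrt{\theta T},\ \frac{m^2\theta}{g}\Big\}.$$
The second term is infinite if $g=0$, and $F_T=0$ if there are no ties. For fixed $k$ and $m$, the condition that both terms exceed a given number is a system of linear inequalities in $q$. Thus $F_T$ can be computed by bisection and linear programming.

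**Theorem 2.** *For every tariff, with $F=\max\{1,F_T\}$:*

*(a) $V_T\ge(F_T-8K)/50$.*

*(b) S-PLAY with $A=1600F\log T$ and $\lambda=1/(450F)$ satisfies*
$$\mathcal R_A^{\text{S-PLAY}}(T)\le\sqrt{\pi T/8}+c\,(F\log^2T+K\log T).$$

Consequently, $V_T+\sqrt T+K$ and $F_T+\sqrt T+K$ agree up to a factor $O(\log^2T)$, uniformly over tariffs and library sizes. We do not determine $V_T$ to within a constant factor for general non-concave tariffs.

Call a tariff *$D$-discounted*, for $D\ge1$, if $w_j\ge(1+1/D)w_{j+1}$ for all $j<L$. Every tariff whose marginal prices strictly decrease until they reach zero is $D$-discounted for some $D$. With $U_1,\dots,U_T$ i.i.d. uniform on $(0,1]$, let
$$B_T=\mathbb E\max_{0\le k<K}\sum_{t=1}^T\big(\mathbf 1\{U_t\le p(k)\}-p(k)\big).$$
This is $T$ times the expected one-sided Kolmogorov–Smirnov statistic, restricted to the price points. The one-sided Dvoretzky–Kiefer–Wolfowitz–Massart inequality ([20], and [21, Corollary 2] for the full range) says that the maximum exceeds $z\ge0$ with probability at most $e^{-2z^2/T}$. Integrating gives
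$$B_T\le\sqrt{\pi T/8}.\tag{2}$$

**Theorem 3.**

*(a) If $p$ is $D$-discounted, then*
$$B_T\le V_T\le B_T+c\,(K+D)\log T .$$
*In particular, $V_T/\sqrt T\to\mathbb E\max_k\mathbb B(p(k))\le\sqrt{\pi/8}$ as $T\to\infty$, where $\mathbb B$ is a standard Brownian bridge.*

*(b) Fix $\alpha\in(0,1)$ and $\varepsilon>0$, and let $p(k)=\min\{1,(k/K)^\alpha\}$. Uniformly over $L\ge K\ge2$ and $T\ge K^{1+\varepsilon}$,*
$$V_T=\Theta\big(\sqrt T+K\log T\big).$$

Part (a) separates the two decisions of [1]. Choosing how much to rent costs $B_T$, while choosing what to store adds only a term logarithmic in $T$. The constant $\sqrt{\pi/8}=\mathbb E\sup_u\mathbb B(u)$ is approached as $w_1\to0$. Part (b) shows that the logarithmic term is necessary. By Theorem 1, U-LFU attains these bounds without tuning.

### B. Stochastic Requests

**Theorem 4.** *Suppose that $\pi$, run with any horizon $t\le T$, has adversarial regret at most $R$. Its guarded version $\pi'$ satisfies:*

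*(a) $\mathcal R_A^{\pi'}(T)\le R+\log^2T+2$.*

*(b) If a unique set of size below $K$ maximizes $\mu(S)-p(|S|)$, then $\mathcal R_S^{\pi'}(T)$ is bounded by a constant that depends only on $\mu$ and $p$.*

Since $V_t$ is nondecreasing (Lemma 2), guarded U-LFU is within $\log^2T+2$ of the exact minimax regret. Guarded S-PLAY retains the bound of Theorem 2(b), with a larger $c$.

## V. Examples

*1) Linear prices.* Let $p(k)=\min\{1,k/K\}$. The urn is uniform on $K$ files, so Theorem 1 gives
$$V_T=K\,\mathbb E\big(\mathrm{Bin}(T,1/K)-T/K\big)^+\sim\sqrt{(K-1)T/(2\pi)}.$$
For $K=10^6$, the limiting coefficient of $\sqrt T$ is about $399$. For the tariff $(k/K)^\alpha$ with any $\alpha<1$, it is below $0.63$.

*2) Tiered prices.* Suppose that a concave tariff has $2m$ consecutive marginal prices equal to $\theta>0$. Then $q=w$ gives a tie with zero gap, so $F_T\ge m\sqrt{\theta T}$. The strict decrease in Theorem 3 therefore cannot be dropped.

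*3) The rental cache of [1].* For $C=1$ and $P\ge1/2$ the tariff is concave, and U-LFU is exactly minimax. For $C\ge2$ and $L\ge2C$,
$$\sqrt{(1-P)CT/8}\ \le\ F_T\ \le\ \max\big\{\sqrt{2(1-P)CT},\ 2C\big\}.$$
For the lower bound, take $k=C$, $m=C-1$ and $\theta=(1-P)/(2C)$, and put the remaining mass on file 1. This tie has zero gap. For the upper bound, every tie has $m\le C$ and $g\ge m\theta-(1-P)$. Hence either $m\theta\le2(1-P)$ or $g\ge m\theta/2$. So a single-size contract retains the factor $\sqrt C$.

## VI. Proofs

### A. Proof of Theorem 1

Because counts are integers,
$$H_k(X\oplus r)=H_k(X)+\mathbf 1\{X_{(r)}\ge X_{(k)}\},\qquad1\le k\le L.\tag{3}$$

**Lemma 1.** *Let $a\in\{0,1\}$. If $H_k(X)\le H_k(Y)+a$ for all $k$, then $H_k(X\oplus r)\le H_k(Y\oplus r)+a$ for all $k$ and $r$.*

*Proof.* By (3), the only case to check is $r>k\ge1$ with $H_k(X)=H_k(Y)+a$ and $X_{(r)}=X_{(k)}$. The hypothesis at $k-1$ gives $X_{(k)}\ge Y_{(k)}$. The hypothesis at $r$ gives
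$$(r-k)X_{(k)}=\sum_{j=k+1}^rX_{(j)}\le\sum_{j=k+1}^rY_{(j)}\le(r-k)Y_{(k)}.$$
So equality holds throughout. Thus $Y_{(r)}=Y_{(k)}$, and $H_k(Y)$ also increases. □

*Proof of Theorem 1.* By (3), $H_k(X\oplus j)$ is nonincreasing in $j$ and varies by at most 1. Lemma 1 shows that both properties survive the playout. Hence, in Algorithm 1,
$$f_L+1\ge f_1\ge f_2\ge\dots\ge f_L.$$

Given the playout, U-LFU caches a prefix that contains position $j$ with probability $f_j-f_L$. Its expected rent is therefore $\sum_iw_i(f_i-f_L)$. If position $j$ is requested, its expected utility is $f_j-\sum_iw_if_i$.

Let $\Psi_t(X)=\mathbb E\,\Phi(X\oplus r_{t+1}\oplus\dots\oplus r_T)$. Averaging over the playout, the expected utility in slot $t$ is
$$\Psi_t(X(t))-\Psi_{t-1}(X(t-1)).$$
The sum over $t$ is $\Phi(X(T))-\mathbb E\Phi(Z_T)$. So the regret is $\mathbb E\Phi(Z_T)$ on every sequence.

Now generate the requests by the urn, independently of the policy. If $p$ is concave, then given the past, any set of size $k$ is hit with probability at most $w_1+\dots+w_k=p(k)$. Every policy thus has expected utility at most zero, and $V_T\ge\mathbb E\Phi(Z_T)$. This proves (a) and (b).

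For any tariff, (3) gives
$$H_k(Z_T)\ge\#\{t:r_t\le k\},\tag{4}$$
so $\mathbb EH_k(Z_T)\ge Tp(k)$. A prefix policy has expected utility exactly zero against the urn. Since $H_k$ is concave in $k$, its expected regret is at least
$$\mathbb EH_j(Z_T)-Tp(j)\ge T\Big(\frac{p(j-1)+p(j+1)}2-p(j)\Big)=\frac T2(w_{j+1}-w_j).$$
This proves (c). □

### B. Proof of Theorem 2(a)

**Lemma 2.** *If $t\le T$, then $0\le V_t\le V_T$.*

*Proof.* Requests drawn i.i.d. from any fixed distribution show that $V_t\ge0$. Extend any sequence of length $t$ by i.i.d. draws from its empirical distribution. The best set for the first $t$ slots is optimal for that distribution. Hence the expected regret against this set cannot decrease afterwards. □

*Proof of Theorem 2(a).* Fix a tie and draw $t$ requests i.i.d. from $q$. Every policy earns at most $t\varphi(q)$ in expectation. Split the $2m$ tied files into pairs. The benchmark can cache files $1,\dots,k-m$ and the more requested file of each pair.

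The difference $Y$ between the counts in a pair has $\mathbb EY^2=v:=2\theta t$ and $\mathbb EY^4\le v+3v^2$. For $v\ge1$, Hölder's inequality gives
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\sqrt v/2.$$
Therefore
$$V_t\ge\frac m2\mathbb E|Y|-gt\ge m\sqrt{\theta t/8}-gt.$$

Let $f=\min\{m\sqrt{\theta T},m^2\theta/g\}$. If $f<8m$, then $V_T\ge0\ge(f-8K)/50$. Otherwise put $t_0=f^2/(64m^2\theta)$. Then $\theta t_0\ge1$ and $2\le t_0\le T/64$. Taking $t=\lceil t_0\rceil\le3t_0/2$ gives
$$V_T\ge V_t\ge\frac f{8\sqrt8}-\frac{3f}{128}\ge\frac f{50}.$$
Take the supremum over ties. □

### C. Proof of Theorem 2(b)

We prove a statement that will also give Theorem 3(a). Write $\ell=\log T$.

**Proposition 1.** *Let $F\ge\max\{1,F_T\}$ and $\lambda=1/(450F)$. Suppose that either*

*(i) $A=1600F\ell$, or*

*(ii) $p$ is $D$-discounted and $A=10D$.*

*Then*
$$\mathcal R_A^{\text{S-PLAY}}(T)\le B_T+(A+400K)\ell+450F\log K+2F+1.$$

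If $\max\{A,s_0\}>T$, the bound exceeds $T$ and never renting satisfies it. We therefore assume $A,s_0\le T$. Throughout, $X$ is a count vector with at most $T$ requests. In Lemmas 3–6, the size $1\le k<K$ is fixed.

Lemma 4 bounds the increments of $W_k$ by a fractional cache whose size may slightly exceed $k$. Lemmas 5 and 6 show that the tariff pays for this excess. Lemma 7 combines the different sizes.

**Lemma 3.** *We have $W_k(X)\ge H_k(X)$ and $W_k(0)\le(A+400K)\ell$. The minimizer $s$ in (1) satisfies $s\le2T$ and*
$$\sum_i\mathbb P(N_s\le X_i-1)\le k-A/s.\tag{5}$$

*Proof.* For $s\le T$, Jensen's inequality shows that the objective in (1) is at least $\sum_i(X_i-s)^++ks\ge H_k(X)$. For $s>T$, it is at least $s-T\log(s/T)\ge T\ge H_k(X)$. The choice $s=s_0$ bounds $W_k(0)$.

The derivative of the objective is $k-A/s-\sum_i\mathbb P(N_s\le X_i-1)$. It is nonnegative at the minimizer, which is (5). Also,
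$$\mathbb P(N_s+1\le X_i)\le X_i\,\mathbb E\frac1{N_s+1}\le \frac{X_i}s.$$
So the derivative is at least $1-(A+T)/s$, which is positive for $s>2T$. □

**Lemma 4.** *There is $y\in[0,1]^L$ with*
$$W_k(X+e_i)\le W_k(X)+y_i+1/T\quad\text{for all }i,\tag{6}$$
*whose surplus $\sigma=\sum_iy_i-k$ has the following property. List the files in any order. For the file $i$ at position $j$, put $u_i=|y_i-\mathbf 1\{j\le k\}|$ and $h_i=\max\{k+1-j,\,j-k\}$. Then*
$$\sigma\le\frac{8\ell}A\Big(\sum_iu_i\Big)^2,\tag{7}$$
$$\sigma\le\sum_iu_i\min\Big\{\frac15,\frac{2h_i}A\Big\}.\tag{8}$$

*Proof.* Let $s$ be the minimizer in (1), $N=N_s$ and $I=\{i:X_i\ge1\}$. Then $|I|\le T$. Put $y_i=\mathbb P(N\le X_i)$ for $i\in I$, and $y_i=0$ otherwise. Using the same $s$ for $X+e_i$ gives (6), because $\mathbb P(N=0)\le1/T$.

Let $\tau(z)=\mathbb E(|N-s|-z)^+$. For an integer $x\ge0$,
$$s\,\mathbb P(N=x)=\mathbb E[(s-N)\mathbf 1\{N\le x\}]=\mathbb E[(N-s)\mathbf 1\{N>x\}].$$
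Hence $s\,\mathbb P(N=X_i)\le z\min\{y_i,1-y_i\}+\tau(z)$ for $i\in I$ and $z\ge0$. Together with (5), this gives, for any $z_i\ge0$,
$$s\sigma\le\sum_{i\in I}\big(z_iu_i+\tau(z_i)\big)-A.\tag{9}$$

Let $z_*=4\sqrt{s\ell}$. Since $s\ge400\ell$, we have $z_*\le s/5$. The Poisson tail bound $\mathbb P(|N-s|\ge z)\le2e^{-z^2/(2(s+z))}$ and the Cauchy–Schwarz inequality give
$$\tau(z_*)\le\sqrt{2sT^{-6}}\le1/T.$$

Take $z_i=z_*$ in (9). Since $A\ge2$,
$$\sigma\le4\sqrt{\ell/s}\,\sum_iu_i-\frac A{2s}.$$
Maximizing the right side over $s>0$ gives (7).

Next take $z_i=\min\{z_*,2sh_i/A\}$. The function $\tau$ is nonincreasing, $\int_0^\infty\tau=s/2$, and each value of $h_i$ occurs at most twice. Therefore
$$\sum_{i\in I}\tau(z_i)\le1+2\sum_{h\ge1}\tau(2sh/A)\le1+A/2\le A.$$
Now (9) gives (8). □

Fix a distribution $q$ and label the files so that $q_1\ge\dots\ge q_L$. Define $u$ using this order, and set
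$$\theta=q_k,\qquad\gamma=\varphi(q)+p(k)-\sum_{i\le k}q_i\ge0,\qquad\Gamma=\gamma+\sum_iu_i|q_i-\theta|.$$
Let $d_1=\sum_{i\le k}u_i$, $d_2=\sum_{i>k}u_i$ and $d=\min\{d_1,d_2\}$. Then $\sigma=d_2-d_1$ and $\sum_iu_i=2d+|\sigma|$. Writing $q_i=\theta+(q_i-\theta)$ gives
$$\rho:=\varphi(q)+p(k)-\sum_iq_iy_i=\Gamma-\theta\sigma.\tag{10}$$

**Lemma 5.** $\theta(d+d^2)\le16F(\Gamma+F/T)$.

*Proof.* Assume $\theta>0$. For $1\le m\le\min\{k,L-k\}$, let
$$g_m=\gamma+\sum_{i=k-m+1}^{k+m}|q_i-\theta|.$$
Replace these $2m$ probabilities by their mean, which is at least $\theta/2$. The distribution stays sorted and its partial sums do not increase, so $\varphi$ does not increase. The result is a tie with gap at most $g_m$. The definition of $F_T$ now yields
$$m^2\theta\le2F(g_m+F/T).$$

On each side of the cut between $k$ and $k+1$, the quantity $|q_i-\theta|$ is nondecreasing in the distance from the cut. The weights $u_i\in[0,1]$ sum to at least $d$ on each side.

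If $d\ge1$, it follows that $\Gamma\ge g_{\lfloor d\rfloor}$. Since $\lfloor d\rfloor\ge d/2$, we get $\theta d^2\le8F(\Gamma+F/T)$. If $d<1$, then $\Gamma\ge dg_1$, so $\theta d\le2F(\Gamma+F/T)$. Both cases imply the claim. □

**Lemma 6.** *Under (i) or (ii),*
$$\gamma+\sum_iq_iu_i\le150F(\rho+2F/T).$$

*Proof.* Put $\bar\rho=\rho+2F/T$. We first show that
$$\Gamma+F/T\le3\bar\rho\qquad\text{and}\qquad\theta|\sigma|\le\theta d+\bar\rho.\tag{11}$$
If $\sigma\le0$, both follow from $\rho=\Gamma+\theta|\sigma|$.

Suppose that $\sigma>0$. By (8), $5\sigma\le2d+\sigma$. Thus
$$\sigma\le d/2,\qquad \sum_iu_i\le5d/2,\qquad \sigma\le d_2/3.$$
The first inequality in (11) implies $\bar\rho\ge0$, and hence implies the second. We prove the first in each case.

*Case (i).* By (7), $\sigma\le50\ell d^2/A=d^2/(32F)$. Lemma 5 gives $\theta\sigma\le(\Gamma+F/T)/2$. By (10), $\Gamma\le2\rho+F/T$. Hence $0\le\Gamma+F/T\le2\bar\rho$.

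*Case (ii).* Let $y_{(1)}\ge\dots\ge y_{(L)}$ be the sorted entries of $y$. The set $\{i:y_i>U\}$, with $U$ uniform, has expected rent $\sum_jw_jy_{(j)}$. Its expected utility under $q$ is at most $\varphi(q)$. Therefore
$$\rho\ge p(k)-\sum_jw_jy_{(j)}=\sum_ju'_j|w_j-w_*|-w_*\sigma,$$
where $u'_j=|y_{(j)}-\mathbf 1\{j\le k\}|$ and $w_*=(1+\frac1{2D})w_{k+1}\in[w_{k+1},w_k]$.

For $h\ge1$, the discount condition gives
$$w_{k+1-h}\ge\Big(1+\frac hD\Big)w_{k+1},\qquad w_{k+h}\le\frac{w_{k+1}}{1+(h-1)/D}.$$
Both prices differ from $w_*$ by at least $\frac12w_{k+1}\min\{1,h/D\}$. Apply (8) with the files sorted by $y$ and with $A=10D$. It gives $\sum_ju'_j\min\{1,h_j/D\}\ge5\sigma$. Consequently,
$$\rho\ge\tfrac52w_{k+1}\sigma-\tfrac32w_{k+1}\sigma=w_{k+1}\sigma.\tag{12}$$

Now cache files $1,\dots,k$, and each file $i>k$ with probability $y_i$. By concavity, the expected rent is at most $p(k)+w_{k+1}d_2$. Comparing with $\varphi(q)$ gives $\sum_{i>k}q_iy_i\le\gamma+w_{k+1}d_2$, and so
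$$\theta d_2\le\Gamma+w_{k+1}d_2.$$
Multiply by $\sigma/d_2\le1/3$ and use (12) to obtain $\theta\sigma\le\Gamma/3+\rho$. By (10), $\Gamma\le3\rho$. This completes the proof of (11).

Finally, Lemma 5 and (11) give $\theta d\le48F\bar\rho$. Hence
$$\gamma+\sum_iq_iu_i\le\Gamma+\theta(2d+|\sigma|)\le4\bar\rho+3\theta d\le150F\bar\rho.\qquad\square$$

**Lemma 7.** *For every $M$ and every distribution $q$, with $U$ uniform on $(0,1]$,*
$$\mathbb E_{x\sim q}G(X+e_x,M)-\varphi(q)\le\mathbb E\,G(X,M+b(U))+\frac{2F+1}T.$$

*Proof.* Keep the files sorted by $q$, and write $\varphi=\varphi(q)$. Draw $U'$ uniformly from $(0,1]$. Let $x$ be the least $j$ with $U'\le q_1+\dots+q_j$. Let $U\in(0,1]$ equal $U'-\varphi$ modulo 1. Then $x\sim q$ and $U$ is uniform. Define
$$\beta_k=\mathbf 1\{U'\le\varphi\}+b_k(U).$$
We have $\mathbb E\beta_k=\varphi+p(k)$. Since $q_1+\dots+q_k\le\varphi+p(k)$, we also have $\beta_k\ge\mathbf 1\{x\le k\}$.

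Let $y^k$ be the vector of Lemma 4 for size $k$, with $y^0=0$. Put $\xi_k=y^k_x-\beta_k$. For $k\ge1$, in the notation preceding Lemma 5, we have $\mathbb E\xi_k=-\rho$ and
$$\mathbb E|\xi_k|\le\mathbb E\big|y^k_x-\mathbf 1\{x\le k\}\big|+\mathbb E\big[\beta_k-\mathbf 1\{x\le k\}\big]=\sum_iq_iu_i+\gamma.$$
Since $3\lambda=1/(150F)$, Lemma 6 gives
$$\mathbb E\big[\xi_k+3\lambda|\xi_k|\big]\le2F/T.\tag{13}$$
This also holds for $k=0$, because $\xi_0\le0$.

Let $\Lambda(a)=\lambda^{-1}\log\sum_ke^{\lambda a_k}$ and $a_k=W_k(X)+M_k-Tp(k)$. By (6),
$$G(X+e_x,M)\le\Lambda(a+\beta+\xi)+1/T.$$
Moreover,
$$\mathbb E\Lambda(a+\beta)=\varphi+\mathbb E\,G(X,M+b(U)).$$

The gradient of $\Lambda$ is a probability vector. Every point between $\beta$ and $\beta+\xi$ has all its coordinates in $[0,2]$. So along the segment from $a+\beta$ to $a+\beta+\xi$, each partial derivative $\partial_k\Lambda$ is within a factor $e^{\pm2\lambda}$ of $\partial_k\Lambda(a)$. As $|e^{\pm2\lambda}-1|\le3\lambda$, the mean value theorem gives
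$$\Lambda(a+\beta+\xi)-\Lambda(a+\beta)\le\sum_k\partial_k\Lambda(a)\,\big(\xi_k+3\lambda|\xi_k|\big).$$
The vector $a$ is not random. Take expectations and apply (13). □

*Proof of Proposition 1.* Let $X=X(t-1)$. By the minimax theorem, the optimal value in Step 2 of Algorithm 2 is
$$\max_q\{\mathbb E_{x\sim q}G(X+e_x,M)-\varphi(q)\}.$$
Lemma 7 bounds this value for each $M$. Define $\Omega_t(X)=\mathbb E\,G\big(X,\sum_{j>t}b(U_j)\big)$. Averaging over $M$, the expected utility in slot $t$ is at least
$$\Omega_t(X(t))-\Omega_{t-1}(X(t-1))-(2F+1)/T.$$

Sizes $k\ge K$ never beat size 0. Lemma 3 therefore gives $\Omega_T(X(T))\ge\Phi(X(T))$. It also gives
$$\Omega_0(0)\le B_T+(A+400K)\ell+\lambda^{-1}\log K.$$
Summing over $t$ proves the proposition. □

*Proof of Theorem 2(b).* If $K>T$, the claim holds because no policy has regret above $2T$. Otherwise apply Proposition 1(i) and (2). □

### D. Proof of Theorem 3

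**Lemma 8.** *If $p$ is $D$-discounted, then $F_T\le K+4D$.*

*Proof.* Fix a tie. Comparing size $k$ with sizes $k-m$ and $k+m$ gives
$$g\ge\sum_{h=1}^mw_{k+1-h}-m\theta,\qquad g\ge m\theta-\sum_{h=1}^mw_{k+h}.$$
Adding these and using the discount condition,
$$2g\ge w_{k+1}\sum_{h=1}^m\frac hD\ge\frac{m^2w_{k+1}}{2D}.$$
The second comparison also gives $m\theta\le g+mw_{k+1}$. Thus $m^2\theta\le(m+4D)g\le(K+4D)g$. □

*Proof of Theorem 3(a).* Generate the urn with $r_t=\min\{j:U_t\le p(j)\}$. Theorem 1(a) and (4) give $V_T\ge B_T$. For the upper bound we may assume $K\le T$, and we apply Proposition 1(ii) with $F=K+4D$. The limit follows from the multivariate central limit theorem. The tail bound preceding (2) provides uniform integrability. □

*Proof of Theorem 3(b).* Implied constants in this proof depend only on $\alpha$ and $\varepsilon$. For $j\le K$,
$$w_j=\int_{(j-1)/K}^{j/K}\alpha u^{\alpha-1}\,du\ge\frac\alpha K.$$
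Comparing integrands shows that, for $j<K$,
$$\frac{w_j}{w_{j+1}}\ge\Big(1+\frac1j\Big)^{1-\alpha}\ge1+\frac{1-\alpha}{j+1}.$$
So the tariff is $K/(1-\alpha)$-discounted, and part (a) gives the upper bound.

Keeping only the sizes $0$ and $\lceil K/2\rceil$ in $B_T$ gives $V_T=\Omega(\sqrt T)$. This suffices if $K$ is bounded or $T>K^3$. It remains to prove $V_T=\Omega(K\log K)$ for large $K$ and $K^{1+\varepsilon}\le T\le K^3$. We use Assouad's method.

Define a distribution on files $1,\dots,K$ by
$$q_i=w_i+\alpha(w_i-1/K)\ge\alpha^2/K.$$
Caching other files cannot help. For $S\subseteq\{1,\dots,K\}$, concavity gives $w(S)\le p(|S|)$, and so
$$q(S)-p(|S|)\le\alpha\sum_{i\in S}(w_i-1/K).$$
Equality holds for the prefix $S^*=\{i:w_i>1/K\}$. Hence caching $S$ instead of $S^*$ loses at least
$$\alpha\sum_{i\in S\triangle S^*}|w_i-1/K|\tag{14}$$
per slot in expectation.

Let $a=\alpha^{1/(1-\alpha)}\in(0,1)$, so that $\alpha a^{\alpha-1}=1$. Put $c_0=\min\{a,1-a\}/4$. For $1\le h\le c_0K$, pair the files $i_h=\lfloor aK\rfloor-h$ and $j_h=\lceil aK\rceil+h+1$. Both $w_{i_h}-1/K$ and $1/K-w_{j_h}$ are positive and of order $h/K^2$.

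Swap the labels within each pair independently with probability $1/2$. Then draw the requests i.i.d. from the relabelled $q$. Given the other swaps, the two possible request distributions for pair $h$ have relative entropy
$$(q_{i_h}-q_{j_h})\log\frac{q_{i_h}}{q_{j_h}}=O(h^2/K^3).$$

By Pinsker's inequality, there is $c_1\in(0,1]$ such that the two laws of the history have total variation distance at most $1/2$ in every slot $t\le c_1K^3/h^2$. In each such slot, with probability at least $1/4$, the cache disagrees with the relabelled $S^*$ on this pair. By (14), a disagreement costs $\Omega(h/K^2)$.

For $h\ge h_0=\lceil\sqrt{K^3/T}\rceil$, all these slots lie within the horizon. The costs in (14) add over pairs, so
$$V_T=\Omega\Big(\sum_{h_0\le h\le c_0K}\frac Kh\Big)=\Omega(K\log K).$$
The last step uses $h_0\le2K^{1-\varepsilon/2}$. □

### E. Proof of Theorem 4

*(a)* Regret increases by at most 2 per slot. So the regret of the R-LFU phase is at most $\log^2T+2$. On a fixed sequence the switching time is deterministic, and the second phase has regret at most $R$. The total regret is at most the sum of the regrets of the two phases.

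*(b)* Let $S^*$ be the optimal set, and let $\Delta>0$ be its smallest advantage over another set of size below $K$. (If there is no other set, the regret is zero.) Let $\zeta$ be the last slot in which R-LFU, run forever, does not cache $S^*$, with $\zeta=0$ if there is none. Hoeffding's inequality and a union bound give, for every integer $t\ge0$,
$$\mathbb P(\zeta>t)\le2^L\sum_{n\ge t}e^{-n\Delta^2/2}.$$

For every $t\ge\zeta$, the set $S^*$ is best in hindsight for the first $t$ slots, and R-LFU caches it in slot $t+1$. Hence the regret of R-LFU never exceeds $2\zeta$. A switch can therefore occur only if $2\zeta>\log^2T$, and
$$\mathcal R_S^{\pi'}(T)\le2\,\mathbb E\zeta+2T\,\mathbb P(2\zeta>\log^2T).$$
The first term is finite and the second tends to zero as $T\to\infty$. □
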